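# The Impact of Internal Instability on What LoRA Learns in One Epoch

Claude

*Autonomous unpublished manuscript*

## Abstract

With the default LoRA initialization (`Init[A]`: $A$ random, $B$ zero), large learning rates make the internal features $Az$ grow with the width $n$ while the adapter output stays bounded. Hayou, Ghosh and Yu called this *internal instability* and conjectured that it trades off against feature learning. We ask whether the large update that it produces on a new example depends on the label of that example. In a Gaussian associative memory trained for one epoch, we prove that asymptotically it does not. For Adam with any fixed batch size and number of steps, the adapter memorizes the guesses it made *before* seeing the labels. No stable learning rate lowers the limiting training loss, whereas the opposite initialization classifies every example correctly. For SignSGD we treat all horizons. A rank-$r$ adapter with `Init[A]` can store $T\ge2$ examples only when $n/r\lesssim T\lesssim nr$, and we compute the limiting law of its margins inside this window. We also prove the conjectured trade-off in this model, with optimal learning rate $\Theta(n^{-2/3})$ under $\mu$P readout scaling.

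## 1 Introduction

Low Rank Adaptation (LoRA) [1] finetunes a pretrained layer by adding a trainable product $BA$ to its weight matrix. One factor starts at zero and the other is random. Hayou, Ghosh and Yu [2] showed that this choice matters at large width $n$. If $B$ is random (`Init[B]`), the adapter output is stable for learning rates $\eta=O(n^{-1})$. If $A$ is random (`Init[A]`), it is stable up to $\eta=\Theta(n^{-1/2})$, where both factors contribute to feature learning. The side effect is that $Az$ grows like $\eta n$.

It has remained unclear what this internal instability costs. In exact arithmetic a large $Az$ can simply be offset by a small $B$. Yet [2] expects the best learning rate to lie strictly between $n^{-1}$ and $n^{-1/2}$, and observes this in a synthetic experiment.

The theory of [2] measures the size of the updates on one datapoint, which is repeated at every step. Finetuning often runs for a single epoch, as in the Llama experiments of [2]. This suggests a different question: *when `Init[A]` makes a large update on an example it has never seen, does the update point towards the label?* For unrelated examples, we find that it points towards the adapter's own earlier prediction.

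**Related Work.** The decomposition of a LoRA update into two linear terms $\delta^1,\delta^2$ and a multiplicative term $\delta^3$ is due to [3], which introduced LoRA+. Its order-of-magnitude analysis has been extended to nonzero initializations [4] and to growing rank [5]. Wu et al. [6] note that $\delta^3$ never exceeds the linear terms in order, and favor the regime in which the updates dominate $A_0z$. Liao and Yu [7] postulate that internal stability is essential and support this experimentally.

The closest work is that of Zhang et al. [8]. They call the multiplicative term "drift", observe that it need not be a descent direction and that its relative norm grows with $\eta$, and recommend a larger multiplier $\alpha$. We determine where this term points, show that it can dominate the predictions without dominating in norm, and derive lower bounds on the final loss at every learning rate. To our knowledge, these are the first proofs that internal instability has a cost in loss.

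**Associative Memories.** Our data model is a standard one for factual recall [9]. Separating the trace of one example from the cross-talk of the others is classical [10]. The capacity of low-rank memories with optimal weights is studied in [11, 12], and the upper edge $nr$ of our window is the expected parameter count. The lower edge is a property of the training dynamics.

**Contributions.**

1. With Adam and a fixed number of steps, internal instability makes the final predictions asymptotically independent of the labels. `Init[B]` has no such failure (Theorem 1).
2. With SignSGD, `Init[A]` learns only in the window $n/r\lesssim T\lesssim nr$. Both edges have the right order (Theorems 2 and 3, Corollary 2).
3. The trade-off conjectured in [2] holds in this model, with an exact exponent (Corollary 1).
4. The failure disappears at a sharp order of the learning rate ratio. Under $\mu$P scaling this is the ratio $\Theta(n)$ of LoRA+ (Corollary 3).

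## 2 Setup and Definitions

An example consists of a layer input $z\in\mathbb R^n$, a readout vector $w\in\mathbb R^n$ and a label $y\in\{\pm1\}$. One can think of $z$ as a question and of $w$ as a candidate answer. The prediction is
$$f(z,w)=\omega\,\frac{\alpha}{r}\,w^\top BAz,\qquad A\in\mathbb R^{r\times n},\quad B\in\mathbb R^{n\times r}.$$
This has the form of the first-order effect of a LoRA layer on a scalar network output. We take the pretrained prediction to be zero. The readout scale is $\omega=n^{-\kappa}$ with $\kappa\in[1/2,1]$. The value $\kappa=1$ corresponds to $\mu$P, and $\kappa=1/2$ is the readout scale of the synthetic experiment in [2].

Training takes $T$ steps. Step $t$ uses $m$ new examples $(z_{ti},w_{ti},y_{ti})$. All the vectors are independent $\mathcal N(0,I_n)$, and the labels are arbitrary and fixed. The loss is $\ell(yf)$ with $\ell(x)=\log(1+e^{-x})$.

The optimizer is Adam with a constant learning rate, bias correction, $\epsilon=0$ and the convention $0/0=0$. We allow $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$, as well as $\beta_1=\beta_2=0$. *SignSGD* means the latter choice with $m=1$, in which case we drop the index $i$.

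Let $f_t$ be the model after $t$ steps, and let $M_{ti}=y_{ti}f_T(z_{ti},w_{ti})$ be the final margins. We study the final training loss
$$\mathcal L=\frac1{mT}\sum_{t,i}\mathbb E\,\ell(M_{ti}),\qquad \mathcal L^*=\inf_{\eta>0}\mathcal L .$$
Before training, the loss is $\log 2$.

**Notation.** We write $\mu=\sqrt{2/\pi}$, and $\Rightarrow$ denotes convergence in law. The positive constants $c,C$ may change from line to line.

### 2.1 Initialization Schemes

The model is symmetric under $(A,z)\leftrightarrow(B^\top,w)$. Adam is also invariant under rescaling of gradients. Hence replacing $(A_0,B_0,\eta_A,\eta_B)$ by $(cA_0,B_0/c,c\eta_A,\eta_B/c)$ leaves every $f_t$ unchanged, a known symmetry [13, 14]. Each scheme below is therefore equivalent to one with $B_0=0$, i.i.d. $\mathcal N(0,\sigma^2)$ entries in $A_0$, and a single learning rate $\eta$. We use this normal form throughout.

| Scheme | $\sigma^2$ |
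|---|---|
| `Init[A]` | $1/n$ |
| `Init[B]` | $1/r$ |
| `Init[A]` with $\eta_B=\lambda\eta_A$ (LoRA+) | $\lambda/n$ |
| Variance $n^{-2}$ for $A_0$ with $\eta_B=n\eta_A$ [7] | $1/n$ |

In particular, our results for `Init[A]` also apply to the last scheme.

### 2.2 Guesses and Internal Instability

**Definition 1 (Guesses).** *Channel* $k$ consists of the $k$-th row $a^k$ of $A$ and the $k$-th column $b^k$ of $B$. Set
$$p^k_{ti}=a^k_{t-1}\cdot z_{ti},\qquad q^k_{ti}=b^k_{t-1}\cdot w_{ti}.$$
The product $p^k_{ti}q^k_{ti}$ is the *guess* of channel $k$. It is computed before $y_{ti}$ is used.

**Definition 2 (Instability Ratio).** One step changes $a^k\cdot z$ by order $\eta n$, and its initial size is $\sigma\sqrt n$. The *instability ratio* is $\vartheta=\eta\sqrt n/\sigma$.

Under `Init[A]` we have $\vartheta=\eta n$, so the internal instability of [2] is the regime $\vartheta\to\infty$.

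## 3 One-Epoch LoRA Dynamics in the Large Width Limit

The proofs of the theorems and corollaries are in Appendix A.

### 3.1 The multiplicative update does not contain the label

One SignSGD step on $(z,w,y)$ adds $\eta y\operatorname{sign}(q)\operatorname{sign}(z)$ to $a$ and $\eta y\operatorname{sign}(p)\operatorname{sign}(w)$ to $b$. The contribution of the channel to the prediction on this example therefore changes from $pq$ to
$$pq+\underbrace{y\,\eta\|z\|_1|q|}_{\delta^1}+\underbrace{y\,\eta\|w\|_1|p|}_{\delta^2}+\underbrace{\eta^2\|z\|_1\|w\|_1\operatorname{sign}(pq)}_{\delta^3}.\tag{1}$$
The label cancels in the last term because $y^2=1$. What remains is the sign of the guess.

Consider `Init[A]` with $\eta=O(n^{-1/2})$ at a fixed step $t\ge2$. A new example has $p,q=O_P(1)$. The terms containing the label are then $O_P(\eta n)$, while the last term has order $(\eta n)^2$. Feature norms do not reveal this gap. The vector $B\,\Delta A\,z$ is as large as $\Delta B\,\Delta A\,z$, but it is nearly orthogonal to the new readout $w$.

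### 3.2 `Init[A]` memorizes its guesses and `Init[B]` memorizes the labels

Momentum and minibatches do not remove this effect.

**Theorem 1 (Adam).** *Fix $r,\alpha,m,\beta_1,\beta_2$ and $T\ge2$, and let $n\to\infty$.*

1. *Under `Init[A]`, suppose that $\eta n\to\infty$ and that $\eta\sqrt n$ has a finite limit. Then the vector of predictions $\big(f_T(z_{ti},w_{ti})/(\omega\eta^2n^2)\big)_{t,i}$ converges to a nondegenerate law that is the same for all labelings. For $t\geq2$, each limiting prediction is a combination of the rescaled guesses on that example, with positive weights. If $r=1$, the final prediction has the sign of the guess with probability tending to one.*
2. *Under `Init[A]`, every $\eta=O(n^{-1/2})$ gives $\liminf\mathcal L\ge\log2$.*
3. *Under `Init[B]` with $\eta=O(n^{-1})$, all $mT$ examples are classified correctly with probability tending to one. If $\kappa=1/2$ and $\eta=c/n$, then $\lim_{c\to\infty}\lim_{n\to\infty}\mathcal L=0$.*

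The ranges in parts 2 and 3 are the stable ranges of [2]. On this task the ranking of the two initializations is thus reversed.

### 3.3 `Init[A]` needs $\Omega(n/r)$ examples

The next bound holds at finite width, for every horizon, rank and learning rate.

**Theorem 2 (Lower Bound).** *There are absolute constants $C,n_0$ such that SignSGD satisfies, for all $n\ge n_0$, $T\ge2$, $r\ge1$ and $\alpha,\omega,\sigma,\eta>0$,*
$$\mathcal L\ \ge\ \log2-C\big(\Lambda+K^{2/3}\big),\qquad \Lambda=\frac{r\,nT}{(n+T)^2},\qquad K=\alpha\omega\sqrt r\,n\sigma^2 .$$

Under `Init[A]`, $K=\alpha\sqrt r\,n^{-\kappa}$ vanishes as soon as $\alpha\sqrt r=o(n^\kappa)$. A constant reduction of the loss then requires $\Lambda=\Omega(1)$, that is, $n/r\lesssim T\lesssim nr$.

For short runs a vanishing improvement is still possible. Maximizing it produces the trade-off anticipated in [2].

**Corollary 1 (Optimal Learning Rate).** *Consider SignSGD with `Init[A]` and fixed $r,\alpha$ and $T\ge2$. Then $\log2-\mathcal L^*=\Theta(n^{-2\kappa/3})$. Every learning rate that achieves at least half of this improvement satisfies*
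$$\eta=\Theta\big(n^{-1+\kappa/3}\big).$$

This rate is $n^{-2/3}$ for $\kappa=1$ and $n^{-5/6}$ for $\kappa=1/2$. Smaller rates write too little of the label, and larger ones write too much of the guess.

### 3.4 More data restores learning

The factors grow like random walks during training. After $\Theta(n)$ steps, $p$ and $q$ are large enough for the linear terms in (1) to compete with the multiplicative one.

To describe the limit, let $U$ be uniform on $[0,\tau]$ and let $X_k,Y_k,X_k',Y_k'$ be standard Gaussians, all independent. Define
$$G_k=\sqrt U X_k+\mu\operatorname{sign}Y_k+\sqrt{\tau-U}\,X_k',\qquad H_k=\sqrt U\,Y_k+\mu\operatorname{sign}X_k+\sqrt{\tau-U}\,Y_k' .$$
The three summands come from the earlier examples, the example itself, and the later examples.

**Theorem 3 (Limiting Margins).** *Consider SignSGD with $r$ fixed, $T/n\to\tau<\infty$ and $\eta/\sigma\to0$. Let $M$ be the final margin of a uniformly chosen training example.*

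1. *If $\vartheta\to\infty$ and $\tau>0$, then $M/(\alpha\omega\eta^2n^2)\Rightarrow\frac1r\sum_kG_kH_k$.*
2. *If $\vartheta\to0$, then $M/(\alpha\omega\sigma\eta n^{3/2})\Rightarrow\frac1r\sum_kX_kH_k$.*

*In both cases the normalized margins are bounded in $L^2$.*

**Corollary 2 (Learning Window).** *Consider SignSGD with $\kappa=1/2$, fixed $r,\alpha$, and $T/n\to\tau\in(0,\infty)$. Put $\Lambda_\infty=r\tau/(1+\tau)^2$. With an absolute constant $C$, `Init[A]` satisfies*
$$\log2-C\Lambda_\infty\ \le\ \liminf\mathcal L^*\ \le\ \limsup\mathcal L^*\ \le\ C\Lambda_\infty^{-1/2},$$
*and `Init[B]` satisfies $\limsup\mathcal L^*\le C\sqrt{(1+\tau)/r}$.*

The best loss of `Init[A]` is therefore not monotone in the size of the dataset. It tends to $\log 2$ for ten examples, or for $\sqrt n$ examples, but it is $O(r^{-1/2})$ for $n$ examples. This happens although the examples carry no information about one another.

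### 3.5 Two remedies

The first remedy is to reach margins of order one with a small instability ratio.

**Corollary 3 (Threshold for LoRA+).** *Consider SignSGD with `Init[A]`, $\eta_B=\lambda\eta_A$, fixed $r$ and $2\le T=o(n)$. Let $\alpha$ and $\lambda$ depend on $n$. Then $\mathcal L^*\to\log2$ if $\alpha\lambda/n^\kappa\to0$, and $\mathcal L^*\to0$ if $\alpha\lambda/n^\kappa\to\infty$.*

For $\kappa=1$ and fixed $\alpha$, the ratio $\Theta(n)$ proposed in [3] is thus the threshold for learning. For $\kappa=1/2$ and $\lambda=1$, the threshold is $\alpha\asymp\sqrt n$, which has the width dependence proposed in [8].

The second remedy is repetition. Take SignSGD with `Init[A]`, fixed $r,T$ and $n^{-1}\ll\eta\ll n^{-1/2}$, and consider an example with $t\ge2$ and $y_t=1$. After one epoch,
$$(a\cdot z_t,\ b\cdot w_t)=\mu\eta n\,(\operatorname{sign}q_t,\ \operatorname{sign}p_t)+o_P(\eta n),$$
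because a step on another example moves these products by $O_P(\eta\sqrt n)$. To leading order, a second visit adds $\mu\eta n(\operatorname{sign}p_t,\operatorname{sign}q_t)$. The contribution of the channel becomes
$$(\mu\eta n)^2\big[(\operatorname{sign}p_t+\operatorname{sign}q_t)^2+o_P(1)\big].$$
The second epoch erases the wrong guesses and quadruples the right ones. The phenomenon is therefore easy to miss when a single datapoint is repeated.

## 4 Conclusion and Limitations

Internal instability has a cost even in exact arithmetic. On a new example it lets the multiplicative update dominate the prediction, and that update reinforces the adapter's guess whatever the label is. This gives an optimal learning rate strictly between $n^{-1}$ and $n^{-1/2}$, and a minimum dataset size for learning in one epoch.

Our model has a linear readout and independent isotropic examples, so it describes the memorization of unrelated facts. With correlated examples, earlier updates can make $p$ and $q$ large on new data, and our results do not apply. In particular, we do not claim to explain the experiments of [2], and we report no experiments of our own.

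We also assume a constant learning rate. The results for growing $T$ are proved for SignSGD only, and the upper bounds take $n\to\infty$ at fixed rank. Extending the window to Adam with momentum is open.

## References

[1] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR 2022.

[2] S. Hayou, N. Ghosh, B. Yu. The impact of initialization on LoRA finetuning dynamics. arXiv:2406.08447.

[3] S. Hayou, N. Ghosh, B. Yu. LoRA+: Efficient low rank adaptation of large models. arXiv:2402.12354.

[4] S. Li et al. Beyond zero initialization: Investigating the impact of non-zero initialization on LoRA fine-tuning dynamics. arXiv:2505.23194.

[5] N. Chen, S. Villar, S. Hayou. Learning rate scaling across LoRA ranks and transfer to full finetuning. arXiv:2602.06204.

[6] Y. Wu, K. Gao, L. Li, Y. Wu. Stable-LoRA: Stabilizing feature learning of low-rank adaptation. arXiv:2603.05204.

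[7] D. Liao, Y. Yu. Rethinking LoRA initialization for robust asymmetric learning rates. arXiv:2610.32142.

[8] Z. Zhang et al. The hidden power of scaling factor in LoRA optimization. arXiv:2606.12883.

[9] V. Cabannes, E. Dohmatob, A. Bietti. Scaling laws for associative memories. ICLR 2024.

[10] J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. PNAS, 1982.

[11] A. Giorlandino, S. Goldt, A. Maillard. Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. arXiv:2605.10795.

[12] H. Stepanyants, X. Pan, D. Lee, H. Sompolinsky. Statistical mechanics of episodic memory in LLMs. arXiv:2611.36995.

[13] G. Yang, E. Littwin. Tensor Programs IVb: Adaptive optimization in the infinite-width limit. 2023.

[14] J. Schulman and Thinking Machines Lab. LoRA without regret. 2025.

[15] W. Newey, D. McFadden. Large sample estimation and hypothesis testing. Handbook of Econometrics IV, 1994.

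[16] Y. S. Chow. A martingale inequality and the law of large numbers. Proc. AMS, 1960.

[17] P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. 1980.

## Appendix A: Theory and Proofs

Replacing $w_{ti}$ by $y_{ti}w_{ti}$ shows that the joint law of the margins does not depend on the labels. We therefore set all labels to $+1$. The $\sigma$-field $\mathcal F_t$ is generated by $A_0$ and the data of the first $t$ steps.

### A.1 Proof of Theorem 1

We derive a finite-dimensional limit, in the spirit of [13], and exhibit a sign symmetry of that limit. Assume that
$$\eta/\sigma\to\chi\in[0,\infty),\qquad \omega\sigma\eta n\to0 .$$
This holds in parts 1 and 3, and along subsequences in part 2.

**Step 1: one coordinate of Adam.** A coordinate with negative gradients $g_1,\dots,g_t$ is displaced by $\eta\Psi_t(g)$, where
$$\Psi_t(g)=\sum_{s\le t}\frac{\sum_{u\le s}c_{su}g_u}{\big(\sum_{u\le s}c'_{su}g_u^2\big)^{1/2}},\qquad c_{su}=\frac{(1-\beta_1)\beta_1^{s-u}}{1-\beta_1^s},$$
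and $c'_{su}$ is defined likewise from $\beta_2$. The function $\Psi_t$ is bounded, by Cauchy–Schwarz, and invariant under positive scaling. It has the form
$$\Psi_t(g)=\sum_{u\le t}g_u\,R_{tu}(g_1^2,\dots,g_t^2),\tag{2}$$
where each summand is bounded and $R_{tu}>0$ whenever $g_u\neq0$.

Let $h=(h^k_t)_{k\le r,\,t\le T}$ be an array of vectors in $\mathbb R^m$. Call $h$ *regular* if all these vectors are nonzero, or if exactly those with $t=1$ vanish. For independent $\zeta_1,\dots,\zeta_T\sim\mathcal N(0,I_m)$, put
$$g^k_t=h^k_t\cdot\zeta_t,\qquad \psi^k_t=\Psi_t(g^k),\qquad \Gamma_t(h)=\big(\mathbb E\,\psi_t^k\psi_t^l\big)_{k,l\le r},\qquad\Gamma_0=0 .$$
The $g^k_t$ are symmetric and independent across $t$. Also $\mathbb E[\zeta_{ti}\mid g^k]=h^k_{ti}g^k_t/\|h^k_t\|^2$. Hence (2) gives
$$\mathbb E\,\psi^k_T\zeta_{ti}=\pi^k_t(h)\,h^k_{ti},\qquad \pi^k_t(h)=\frac{\mathbb E[(g^k_t)^2R_{Tt}]}{\|h^k_t\|^2}>0.\tag{3}$$
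When $h^k_t=0$, the first identity holds with $\pi^k_t=0$. By (2), the diagonal of $\Gamma_t(h)$ is positive for $t\ge1$ if all $h^k_1$ are nonzero.

A *flip* at $(t,i)$ negates $h^k_{ti}$ for all $k$. It has the same effect as negating $\zeta_{ti}$, so it leaves every $\Gamma_s(h)$ and every $\pi^k_s(h)$ unchanged.

**Step 2: uniform averaging.** We use the following result [15, Lemma 2.4]. Suppose that a function of a random vector and of a parameter in a compact set has an integrable envelope, and is almost surely continuous at each parameter value. Then its expectation is continuous, and its i.i.d. averages converge to the expectation uniformly, in probability.

This applies on compact sets of regular arrays to $\psi^k_t\psi^l_t$, $\psi^k_T\zeta_{ti}$ and $\psi^k_t\xi^l$, where $\xi\sim\mathcal N(0,I_r)$ is independent of $\zeta$. By uniformity, we may evaluate these averages at data-dependent arrays that converge in law to an almost surely regular array with the same zero pattern.

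**Step 3: the limit process.** Put $\bar p=p/(\sigma\sqrt n)$, $\bar q=q/(\eta\sqrt n)$ and $\nu_{ti}=-2\ell'(f_{t-1}(z_{ti},w_{ti}))$. The $j$-th coordinate of $(a^k_t-a^k_0)/\eta$ is $\psi^k_t$, evaluated at $h=\nu\bar q$ and at the $j$-th coordinates of the $z$'s. The same holds for $b^k_t/\eta$, with $h=\nu\bar p$ and the $w$'s.

Define vectors $P_{ti},Q_{ti}\in\mathbb R^r$ recursively. Given the earlier steps, the $2m$ vectors of step $t$ are independent, with
$$P_{ti}\sim\mathcal N\big(0,\,I+\chi^2\Gamma_{t-1}(Q)\big),\qquad Q_{ti}\sim\mathcal N\big(0,\,\Gamma_{t-1}(P)\big).\tag{4}$$
Both arrays are almost surely regular, and $Q_1=\bar q_1=0$.

We show by induction on $t$ that $(\bar p,\bar q)\Rightarrow(P,Q)$. Suppose this holds before step $t$. For $s<t$,
$$f_{s-1}(z_{si},w_{si})=\frac\alpha r\,\omega\sigma\eta n\;\bar p_{si}\cdot\bar q_{si}\to0$$
in probability, so $\nu_{si}\to1$. By Step 2, jointly with the earlier variables,
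$$\frac{A_{t-1}A_{t-1}^\top}{n\sigma^2}\Rightarrow I+\chi^2\Gamma_{t-1}(Q),\qquad \frac{B_{t-1}^\top B_{t-1}}{n\eta^2}\Rightarrow\Gamma_{t-1}(P).$$
Given $\mathcal F_{t-1}$, the vectors $\bar p_{ti},\bar q_{ti}$ are independent centered Gaussians whose covariances are the two left-hand sides. This completes the induction.

Step 2 and (3) now give, jointly with this convergence,
$$\frac{(a^k_T-a^k_0)\cdot z_{ti}}{\eta n}\Rightarrow\pi^k_t(Q)Q^k_{ti},\qquad \frac{b^k_T\cdot w_{ti}}{\eta n}\Rightarrow\pi^k_t(P)P^k_{ti}.\tag{5}$$

**Part 1.** We have $a_0^k\cdot z_{ti}=O_P(1)=o_P(\eta n)$. Hence, jointly in $(t,i)$,
$$\frac{M_{ti}}{\omega\eta^2n^2}\Rightarrow S_{ti}:=\frac\alpha r\sum_k\pi^k_t(P)\,\pi^k_t(Q)\,P^k_{ti}Q^k_{ti}.$$
A flip of $P$ at $(t,i)$ preserves the law (4), because $P_{ti}$ is conditionally symmetric and no later covariance changes. This flip negates $S_{ti}$ and fixes all other coordinates of $S$. The law of $S$ is thus invariant under all coordinatewise sign changes. The limiting predictions $(y_{ti}S_{ti})$ therefore have the same law for every labeling.

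For $t\ge2$ the weights are positive, and the rescaled guesses $P^k_{ti}Q^k_{ti}$ are almost surely nonzero. This gives the claim for $r=1$. The conditional covariance of $P_{ti}$ is at least $I$, so with positive probability all $r$ guesses are negative. Hence $\mathbb P(S_{ti}<0)>0$, and the limit is nondegenerate.

**Part 2.** Pass to a subsequence on which $\eta\sqrt n$ converges and $\omega\eta^2n^2\to v\in[0,\infty]$. Since $\Psi_T$ is bounded, $M_{ti}=O_P(\omega\eta n+\omega\eta^2n^2)$.

If $v=0$, the margins vanish in probability, and Fatou's lemma gives the claim. If $v>0$, then $\eta n\to\infty$ and part 1 applies. For finite $v$, Fatou's lemma, the symmetry of $S_{ti}$ and the convexity of $\ell$ give
$$\liminf\mathbb E\,\ell(M_{ti})\ge\mathbb E\,\ell(vS_{ti})\ge\log2.$$
For $v=\infty$ the loss diverges, because $\mathbb P(S_{2i}<0)>0$.

**Part 3.** Here $\vartheta\to0$, and $a^k_T\cdot z_{ti}=p^k_{ti}+O_P(\eta n)=\sigma\sqrt n\,(\bar p^k_{ti}+o_P(1))$. By (5),
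$$\frac{M_{ti}}{\omega\sigma\eta n^{3/2}}\Rightarrow S'_{ti}:=\frac\alpha r\sum_k\pi^k_t(P)(P^k_{ti})^2,$$
which is almost surely positive.

If $\kappa=1/2$ and $\eta=c/n$, the normalization equals $c\sigma$. The bounds $|a_T\cdot z|\le|a_0\cdot z|+C\eta\|z\|_1$ and $|b_T\cdot w|\le C\eta\|w\|_1$ show that $M_{ti}$ is bounded in $L^2$. Thus $\mathbb E\ell(M_{ti})\to\mathbb E\ell(c\sigma S'_{ti})$, which tends to zero as $c\to\infty$. ∎

### A.2 Estimates for one SignSGD channel

Under SignSGD a channel evolves by $a_t=a_{t-1}+\eta d^a_t$ and $b_t=b_{t-1}+\eta d^b_t$, where
$$d^a_t=\operatorname{sign}(q_t)\operatorname{sign}(z_t),\qquad d^b_t=\operatorname{sign}(p_t)\operatorname{sign}(w_t).$$
The other channels do not enter this recursion. Given the data, the channels are therefore i.i.d.

Almost surely $a_t\ne0$ for all $t$, so $d^b_t$ is uniform on $\{\pm1\}^n$ given $\mathcal F_{t-1}$. The same holds for $d^a_t$ unless $b_{t-1}=0$, in which case $d^a_t=0$. The coordinates of $b_t/\eta$ are independent simple random walks. Consequently
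$$\mathbb P(b_t=0\text{ for some }t\ge1)\le\sum_{t\ge1}\min(\tfrac12,t^{-1/2})^n=O(2^{-n}).\tag{6}$$

Write $\hat p_t=a_T\cdot z_t$ and $\hat q_t=b_T\cdot w_t$, so that $M_t=\frac{\alpha\omega}r\sum_k\hat p^k_t\hat q^k_t$. We have
$$\begin{aligned}\hat p_t&=p_t+\eta\|z_t\|_1\operatorname{sign}q_t+\eta\sum_{s>t}d^a_s\cdot z_t,\\ \hat q_t&=q_t+\eta\|w_t\|_1\operatorname{sign}p_t+\eta\sum_{s>t}d^b_s\cdot w_t.\end{aligned}\tag{7}$$
The first terms are conditionally Gaussian, and the coordinates of $a_t,b_t$ are martingales with increments at most $\eta$. The last terms are martingales with conditionally sub-Gaussian increments, of variance proxy $\eta^2\|z_t\|^2$ and $\eta^2\|w_t\|^2$. It follows that
$$\mathbb E\hat p_t^4\le C\big(\sigma^2n+\eta^2n(n+T)\big)^2,\qquad \mathbb E\hat q_t^4\le C\big(\eta^2n(n+T)\big)^2.\tag{8}$$

Define
$$\phi_s=\mathbb E[\operatorname{sign}(p_s)\operatorname{sign}(z_s)\mid\mathcal F_{s-1}],\qquad \phi'_s=\mathbb E[\operatorname{sign}(q_s)\operatorname{sign}(w_s)\mid\mathcal F_{s-1}].$$
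Both vectors have norm at most one, by Bessel's inequality. For channels $k,l$ and $t<s$, the independence of $z_s$ and $w_s$ gives
$$\mathbb E\big[(d^{a,k}_s\cdot z_t)(d^{b,l}_s\cdot w_t)\mid\mathcal F_{s-1}\big]=(\phi^l_s\cdot z_t)(\phi'^{\,k}_s\cdot w_t).\tag{9}$$

**Lemma 1 (Mean).** *With absolute constants,*
$$c\,\eta\sigma n^{3/2}-\eta^2n\sqrt T\ \le\ \frac1T\sum_t\mathbb E\,\hat p_t\hat q_t\ \le\ C\big(\eta\sigma n^{3/2}+\eta^2n^{3/2}\sqrt T\big).$$

*Proof.* Multiply the two lines of (7). The products $p_tq_t$ and $\|z_t\|_1\|w_t\|_1\operatorname{sign}(p_tq_t)$ are odd in $z_t$, so they have mean zero. The martingale property and (9) then give
$$\mathbb E\,\hat p_t\hat q_t=\mu\eta n\,\mathbb E(|p_t|+|q_t|)+\eta^2\sum_{s>t}\mathbb E(\phi_s\cdot z_t)(\phi'_s\cdot w_t).$$
The average over $t$ of the last term is bounded in absolute value by
$$\frac{\eta^2}T\sum_s\mathbb E\Big\|\sum_{t<s}z_tw_t^\top\Big\|_F\le\eta^2n\sqrt T.$$
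Moreover $\mathbb E|q_t|\le\eta\sqrt{nT}$ and $\mathbb E|p_t|=\mu\mathbb E\|a_{t-1}\|\le\sigma\sqrt n+\eta\sqrt{nT}$. Finally, Jensen's inequality gives $\mathbb E\|a_{t-1}\|\ge\mathbb E\|a_0\|\ge c\sigma\sqrt n$. ∎

**Lemma 2 (Fluctuations).** *There are absolute constants $c,n_0$ such that $\mathbb E|\hat p_t\hat q_t|\ge c\,\eta^2n(n+T)$ for $n\ge n_0$ and $2\le t\le T$.*

*Proof.* At steps $s\ge2$ with $q_s=0$, replace $\operatorname{sign}q_s$ by an independent random sign. By (6), this changes the run with probability $O(2^{-n})$. In the modified run, the variables $a_0$, $z_t$, $\operatorname{sign}q_t$ and $(d^a_s)_{s\ne1,t}$ are independent, and
$$\hat p_t=\eta\|z_t\|_1\operatorname{sign}q_t+\tilde a\cdot z_t,\qquad \tilde a=a_0+\eta\sum_{s\ne1,t}d^a_s .$$
The coordinates of $\tilde a$ are i.i.d., with variance $\sigma^2+\eta^2(T-2)$ and kurtosis at most $3$. Put $D=\max(\mu\eta n,\|\tilde a\|)$. By Chebyshev's inequality, $D\ge c\eta\sqrt{n(n+T)}$ with probability $1-O(1/n)$.

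Given $\tilde a$ and $\operatorname{sign}q_t$, the variable $\mu\eta n\operatorname{sign}q_t+\tilde a\cdot z_t$ is Gaussian with mean $\pm\mu\eta n$ and standard deviation $\|\tilde a\|$. Its density on $[-D/2,D/2]$ is at most $C/D$, whichever term attains the maximum in $D$. For $\delta\le1/4$, it therefore lies in $[-2\delta D,2\delta D]$ with probability at most $C\delta$. It differs from $\hat p_t$ by $\eta\,|\|z_t\|_1-\mu n|$, which exceeds $\delta D$ with probability $O(1/(\delta^2n))$.

For small $\delta$ and large $n$, we conclude that $|\hat p_t|\ge c\eta\sqrt{n(n+T)}$ with probability at least $3/4$ in the original run. The same argument applies to $\hat q_t$, with $\tilde b=\eta\sum_{s\ne t}d^b_s$. Both bounds hold together with probability at least $1/2$. ∎

**Lemma 3 (No Cancellation).** *If $V_1,\dots,V_r$ are i.i.d. and integrable, with sum $V$, then $\mathbb E|V|\ge\frac14\sqrt r\,\mathbb E|V_1|$.*

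*Proof.* Let $V_k'$ be independent copies. Symmetrization, Khintchine's inequality and Cauchy–Schwarz give
$$2\mathbb E|V|\ge 2^{-1/2}\,\mathbb E\Big(\sum_k(V_k-V_k')^2\Big)^{1/2}\ge\sqrt{r/2}\;\mathbb E|V_1-V_1'|.$$
Also $\mathbb E|V_1-V_1'|\ge\mathbb E|V_1|-|\mathbb EV_1|\ge\mathbb E|V_1|-\mathbb E|V|/r$. The claim follows because $2\sqrt2+1<4$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Put $N=\alpha\omega\eta^2n(n+T)/\sqrt r$. Then
$$(\alpha\omega\eta\sigma n^{3/2})^2\le KN,\qquad \alpha\omega\eta^2n^{3/2}\sqrt T=\sqrt\Lambda\,N.$$
Lemma 1 therefore gives
$$\frac1T\sum_t\mathbb EM_t\le C\big(\sqrt{KN}+\sqrt\Lambda\,N\big).$$
Apply Lemma 3 conditionally on the data, and then Lemma 2. At least half of the indices satisfy $t\ge2$, so $\frac1T\sum_t\mathbb E|M_t|\ge cN$.

Write $\ell(x)=\log2-x/2+\Phi(x)$ with $\Phi(x)=\log\cosh(x/2)$. The function $\Phi$ is even and convex, and $c\min(x^2,|x|)\le\Phi(x)\le x^2/8$. By Jensen's inequality,
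$$\log2-\mathcal L\le C\sqrt{KN}+C\sqrt\Lambda\,N-c\min(N^2,N).\tag{10}$$

If $K$ or $\Lambda$ exceeds a small absolute constant, the theorem follows from $\mathcal L\ge0$. Otherwise the right side of (10) is negative for $N\ge1$. For $N\le1$, add the inequalities
$$C\sqrt{KN}-\tfrac c2N^2\le C'K^{2/3},\qquad C\sqrt\Lambda N-\tfrac c2N^2\le C'\Lambda.\qquad∎$$

**Corollary 1.** Constants may now depend on $r,\alpha,T$. We have $K\asymp\omega$ and $\Lambda=O(1/n)=o(\omega^{2/3})$. By Theorem 2, the improvement is $O(\omega^{2/3})$.

Take $\eta=c_0\omega^{-1/3}/n$. For large $n$, Lemma 1 shows that the average mean margin is at least $cc_0\omega^{2/3}$. By (8), $\mathbb EM_t^2\le Cc_0^4\omega^{2/3}$. Since $\Phi(x)\le x^2/8$, a small $c_0$ gives an improvement $\Omega(\omega^{2/3})$.

Suppose that $\eta$ achieves half of the optimal improvement. Then $N\le1$, and (10) gives $c'\omega^{2/3}\le C\sqrt{\omega N}-\frac c2N^2$ for large $n$. This forces $N\asymp\omega^{1/3}$. Since $N\asymp\omega\eta^2n^2$, we obtain $\eta\asymp\omega^{-1/3}/n$. ∎

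### A.4 Proof of Theorem 3

The channels see the same data, so we first show that they are asymptotically orthogonal. Put
$$t_0=\sigma^2/\eta^2=n/\vartheta^2,\qquad s_0=\Big\lceil\sqrt{\min(t_0,n)}\Big\rceil.$$
Both tend to infinity. Let $O^a(s)=A_sA_s^\top/(\eta^2n)$ and $O^b(s)=B_s^\top B_s/(\eta^2n)$.

**Lemma 4 (Orthogonality).** *In probability, $O^a(s)/(t_0+s)\to I_r$ uniformly over $0\le s\le T$, and $O^b(s)/s\to I_r$ uniformly over $s_0\le s\le T$.*

*Proof.* Let $\rho^a_{kl}(s)$ be the cosine between $a^k_s$ and $a^l_s$. Define $\rho^b_{kl}(s)$ likewise, with value zero if one of the vectors vanishes. Put $F(\rho)=\frac2\pi\arcsin\rho$. The increment of $O^a_{kl}$ at step $s$ is
$$\operatorname{sign}(q^k_s)\operatorname{sign}(q^l_s)+\frac{a^k_{s-1}\cdot d^{a,l}_s+a^l_{s-1}\cdot d^{a,k}_s}{\eta n}.$$
Its conditional mean is $F(\rho^b_{kl}(s-1))$, by the Gaussian arcsine identity. Its second moment is at most $C(1+(t_0+s)/n)$. The same holds for $O^b$, with $a,b$ exchanged and $t_0$ replaced by zero. The entries of $O^a(0)-t_0I$ are centered, with variance at most $2t_0^2/n$.

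The Hájek–Rényi inequality [16] states that a martingale $V_s$ and positive nondecreasing numbers $v_s$ satisfy
$$\mathbb P\big(\max_s|V_s|/v_s\ge\delta\big)\le\delta^{-2}\sum_s\mathbb E(V_s-V_{s-1})^2/v_s^2,\qquad V_{-1}=0.$$
We use it with $v_s=t_0+s$ and with $v_s=s_0+s$. Both sums are $O(1/s_0+\log(2+T)/n)=o(1)$. Fix $\delta\le1/24$. With probability tending to one, for all $k,l$ and $s\le T$,
$$\Big|O^a_{kl}(s)-t_0\mathbf 1_{k=l}-\sum_{u<s}F(\rho^b_{kl}(u))\Big|\le\delta(t_0+s),$$
$$\Big|O^b_{kl}(s)-\sum_{u<s}F(\rho^a_{kl}(u))\Big|\le\delta(s_0+s).$$

By (6), we may also assume that no $b^k_s$ with $s\ge1$ vanishes. For large $n$ we have $s_0\le\delta t_0$. Then $O^a_{kk}(s)/(t_0+s)$ lies in $[1-2\delta,1+2\delta]$, and so does $O^b_{kk}(s)/s$ for $s\ge s_0$.

For $k\ne l$, we show by induction on $s$ that $|\rho^a_{kl}(s)|\le12\delta$, and that $|\rho^b_{kl}(s)|\le12\delta$ if $s\ge s_0$. We have $|F(\rho)|\le\frac23|\rho|$ for $|\rho|\le\frac12$. The claim at earlier times therefore implies
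$$|O^a_{kl}(s)|\le s_0+8\delta s+\delta(t_0+s)\le10\delta(t_0+s),$$
and $|O^b_{kl}(s)|\le10\delta s$ for $s\ge s_0$. Since $10\delta/(1-2\delta)\le12\delta$, the induction closes. As $\delta$ is arbitrary, the lemma follows. ∎

**Proof of the theorem.** Suppose first that $\tau>0$. Choose the example $t=\lceil UT/\tau\rceil$, with $U$ independent of the run, and include $U$ in $\mathcal F_0$. Then $t>s_0$ with probability tending to one. We identify the limits of the terms in (7).

Given $\mathcal F_{t-1}$, the vectors $p_t,q_t\in\mathbb R^r$ are independent centered Gaussians with covariances $\eta^2nO^a(t-1)$ and $\eta^2nO^b(t-1)$. By Lemma 4,
$$\Big(\frac tn,\ \frac{p_t}{\eta\sqrt{n(t_0+t)}},\ \frac{q_t}{\eta\sqrt{nt}}\Big)\Rightarrow(U,X,Y).$$
Also $\|z_t\|_1/n$ and $\|w_t\|_1/n$ converge to $\mu$ in probability.

Consider next the $\mathbb R^{2r}$-valued martingale with increments $n^{-1}(d^{a,k}_s\cdot z_t,\ d^{b,k}_s\cdot w_t)_{k\le r}$ for $s>t$. We check its conditional moments.

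- The covariances within the first block sum to $n^{-2}\|z_t\|^2\sum_{s>t}F(\rho^b_{kl}(s-1))$. By Lemma 4, this converges in probability to $(\tau-U)\mathbf 1_{k=l}$. The second block is analogous.
- Let $Z,W$ be the $n\times T$ data matrices. By (9) and Cauchy–Schwarz, the summed absolute covariances between the blocks, averaged over $t$, are at most $n^{-2}\|Z\|_{\rm op}\|W\|_{\rm op}$. This has expectation $O(1/n)$.
- The fourth moments sum to at most $CT(\|z_t\|^4+\|w_t\|^4)/n^4$, which tends to zero in probability.

The martingale central limit theorem [17, Corollary 3.1] gives a Gaussian limit when the summed conditional covariances converge and the summed conditional fourth moments vanish. Applied conditionally on $\mathcal F_t$, it gives the limit $\sqrt{\tau-U}\,(X',Y')$, with $(X',Y')$ independent of $(U,X,Y)$.

By (7), $\hat q^k_t/(\eta n)\Rightarrow H_k$. If $\vartheta\to\infty$, then $t_0/n\to0$ and $\hat p^k_t/(\eta n)\Rightarrow G_k$. If $\vartheta\to0$, then $t_0/n\to\infty$ and $\hat p^k_t/(\sigma\sqrt n)\Rightarrow X_k$. All these limits are joint, which proves both claims for $\tau>0$.

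Now let $\tau=0$ and $\vartheta\to0$. The term $q_t$ and the two sums in (7) have second moments at most $\eta^2nT=o(\eta^2n^2)$. Both $p_t$ and $\hat p_t$ equal $A_0z_t+o_P(\sigma\sqrt n)$, and $A_0z_t/(\sigma\sqrt n)\Rightarrow X$. The claim follows with $H_k=\mu\operatorname{sign}X_k$.

The $L^2$ bounds follow from (8) and Cauchy–Schwarz. ∎

### A.5 Proofs of Corollaries 2 and 3

The loss $\ell$ is Lipschitz. When the normalization in Theorem 3 is held equal to a constant $v$, the $L^2$ bound therefore gives convergence of the expected loss. Since $\ell''\le1/4$, any square-integrable $V$ satisfies
$$\mathbb E\ell(V)\le\ell(\mathbb EV)+\operatorname{Var}(V)/8.\tag{11}$$

**Corollary 2.** The lower bound is Theorem 2, since $K\to0$.

For the upper bound under `Init[A]`, choose $\eta$ with $\alpha\omega\eta^2n^2=v$. Then $\eta\asymp n^{-3/4}$, so part 1 of Theorem 3 applies. Given $U$, the products $G_kH_k$ are i.i.d., with mean $2\mu^2\sqrt U$ and variance at most $C(1+\tau)^2$. Using (11) conditionally on $U$, and $\ell(x)\le e^{-x}$,
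$$\lim\mathcal L\le\mathbb Ee^{-2\mu^2v\sqrt U}+\frac{Cv^2(1+\tau)^2}r\le\frac C{v^2\tau}+\frac{Cv^2(1+\tau)^2}r .$$
Optimizing over $v$ gives $C\Lambda_\infty^{-1/2}$.

Under `Init[B]`, choose $\eta$ with $\alpha\omega\sigma\eta n^{3/2}=v$. Then $\eta\asymp n^{-1}$, so part 2 applies. Given $U$, the products $X_kH_k$ are i.i.d., with mean $\mu^2$ and variance at most $C(1+\tau)$. Hence $\lim\mathcal L\le C/v^2+Cv^2(1+\tau)/r$, and we optimize over $v$ again. ∎

**Corollary 3.** Here $\Lambda\to0$ and $K=\alpha\lambda\omega\sqrt r$. If $\alpha\lambda\omega\to0$, Theorem 2 gives $\liminf\mathcal L^*\ge\log2$. Letting $\eta\to0$ shows that $\mathcal L^*\le\log2$.

If $\alpha\lambda\omega\to\infty$, choose $\eta$ with $\alpha\omega\sigma\eta n^{3/2}=v$. Then $\vartheta=v/(\alpha\lambda\omega)\to0$. The SignSGD iterates do not depend on $\alpha$, so Theorem 3 applies with $\tau=0$ and gives
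$$\mathcal L\to\mathbb E\,\ell\Big(\frac{v\mu}r\sum_k|X_k|\Big).$$
This tends to zero as $v\to\infty$. ∎
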